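# The smallest matrix inequalities for the S-procedure and for quadratic constraints with implementation errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The S-procedure for $m$ quadratic constraints in $n$ variables is a linear matrix inequality (LMI) of order $n+1$. For simultaneously diagonalizable Hessians it can be replaced by conic quadratic constraints, that is, by LMIs of order two. We determine what happens without diagonalizability. Assuming that some admissible combination of the Hessians is positive definite, we give a formula for the smallest order of LMIs that represent the cone of S-procedure certificates exactly, with auxiliary variables allowed. For generic Hessians this order is at most $p+1$, independently of $n$, where $p$ is the least positive integer with $p(p+1)/2\ge m$. The bound is attained on an open set of data whenever $m<n(n+1)/2$. The number of LMIs depends on the data. For fixed $m$ and Gaussian perturbations of the data, polynomially many LMIs of order at most $p+2$ suffice with high probability. Genericity cannot be dropped, even for $m=2$. For every $k$ we construct a convex quadratic constraint in $O(k^4)$ variables, with implementation error in the intersection of two ellipsoids, whose robust counterpart can be represented by LMIs, but not by LMIs of order at most $k+1$.

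**Keywords:** implementation error, robust optimization, S-procedure, semidefinite extension degree, simultaneous diagonalizability

## 1 Introduction

A convex quadratic constraint with implementation error is convex in the error, so finding the worst case is a nonconvex problem. Robust Optimization handles this problem by the S-procedure [17], at the price of an LMI whose order grows with the number of variables. Ben-Tal and den Hertog [5] showed that for one ellipsoid this price need not be paid. The two Hessians are then simultaneously diagonalizable (SD), and the robust counterpart (RC) is conic quadratic. For two ellipsoids their method needs three SD matrices and a condition on the multipliers. Three generic matrices are not SD. This leaves open how far the large LMI can be avoided in general.

In this paper we answer that question in terms of the order of the LMIs. Let $q_i(z)=z^TA_iz+2b_i^Tz+c_i$, $i=0,\dots,m$, where $m\ge1$ and the $A_i$ belong to the space $\mathbb S^n$ of real symmetric matrices. The S-procedure certifies that $q_0\ge0$ on $\{q_1\le0,\dots,q_m\le0\}$ by multipliers $\lambda_i\ge0$, with $\lambda_0=1$, such that $\sum_i\lambda_iq_i\ge0$ everywhere. Put $A(\lambda)=\sum_i\lambda_iA_i$. For every choice of the linear and constant terms, the certificates form an affine section of the cone

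$$
\mathcal C=\left\{(\lambda,b,c):\ \lambda\in\Lambda,\ \begin{pmatrix}A(\lambda)&b\\ b^T&c\end{pmatrix}\succeq0\right\}. \tag{1}
$$

Here $\Lambda\subseteq\mathbb R^{m+1}$ is defined by requiring a given subset of the coordinates to be nonnegative, so equality constraints are covered too.

A *representation* of a convex set $\mathcal P$ is a description $\mathcal P=\{\xi:\exists y,\ X_j(\xi,y)\succeq0,\ j=1,\dots,J\}$ with affine symmetric matrices $X_j$. The least possible value of the largest order of the $X_j$ is the *semidefinite extension degree* $\operatorname{sxdeg}\mathcal P$ of Averkov [2]. A set is conic quadratic representable exactly when this number is at most two. Throughout the paper,

$$
p=\min\{k\ge1:\ k(k+1)/2\ge m\}\approx\sqrt{2m}.
$$

Assuming that $A(\lambda)\succ0$ for some $\lambda\in\Lambda$, we prove the following.

1. The number $\operatorname{sxdeg}\mathcal C$ equals one plus the *width* of the Hessians, a quantity that is one in the SD case (Theorem 6).

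2. For generic Hessians, $\operatorname{sxdeg}\mathcal C\le p+1$ (Theorem 8). For $m<n(n+1)/2$ we find the exact generic value, which is $p+1$ on an open set (Theorem 10). For $m=1$ this is the order two of [5]. Two or three generic constraints need only $3\times3$ LMIs, however large $n$ is. Theorems 7 and 11 bound the number of LMIs.

3. For nongeneric data no bound in terms of $m$ exists. In dimension at most $(34k)^4$ there is a convex quadratic constraint with error in two concentric ellipsoids for which the S-procedure is exact, while every representation of the RC contains an LMI of order at least $k+2$ (Theorem 16).

Earlier positive results concern order two. Jiang, Li and Wu [13] treat two forms that are not SD. Wang and Kılınç-Karzan [23] obtain a conic quadratic description of the projected semidefinite relaxation when the multipliers with $A(\lambda)\succeq0$ form a polyhedron. Wang and Jiang [22] make the forms SD by adding variables to the nonconvex problem. Scheiderer proved that closed convex semialgebraic sets in the plane [19] and smooth hyperbolicity cones [20] are conic quadratic representable. The latter theorem is the closest predecessor of our upper bounds. It does not apply to (1), whose boundary is in general singular.

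On the negative side, Fawzi [11] (for $n=3$) and Averkov [2] proved that $\operatorname{sxdeg}\mathbb S^n_+=n$. There the whole matrix is variable, whereas in our third result only three fixed Hessians occur. The number $\sqrt{2m}$ is familiar from the rank bound of Barvinok [3] and Pataki [16], which underlies the nonconvex method of Burer and Monteiro [9]. Here it appears as the block order of an exact convex reformulation.

In Section 2 we introduce the width and prove the first two results. In Section 3 we construct three forms of large width. Section 4 treats implementation errors, Section 5 gives three applications, and Section 6 lists open questions.

## 2 Quadratic forms that are not simultaneously diagonalizable

### 2.1 Width

For a subspace $V\subseteq\mathbb R^n$, let $\mathbb S_+(V)$ be the cone of positive semidefinite matrices with range in $V$. The norm of a matrix is its operator norm, and its corank is the dimension of its kernel.

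**Definition 1** *Subspaces $V_1,\dots,V_J$ cover a set $K\subseteq\mathbb S^n_+$ if $K\subseteq\mathbb S_+(V_1)+\dots+\mathbb S_+(V_J)$. The width $w(K)$ is the least $k$ such that finitely many subspaces of dimension at most $k$ cover $K$.*

With coordinate subspaces only, this is the factor width of [8]. The duals of the cones $\sum_j\mathbb S_+(V_j)$ are the $k$-PSD approximations studied in [21]. A single matrix has width at most one, so it is essential that the same subspaces serve all of $K$.

**Lemma 2** *(i) Suppose that each set $K^\nu$, $\nu=1,2,\dots$, is covered by $J$ subspaces of dimension at most $k$, and that every $B\in K$ is a limit of matrices $B^\nu\in K^\nu$. Then $K$ is covered by $J$ subspaces of dimension at most $k$.*

*(ii) Taking the closed conic hull does not change the width. The width of a finite union or sum is at most the largest width of its terms. For any matrix $T$ with $n$ rows, $w(T^TKT)\le w(K)$.*

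**Proof:** For (i), pass to a subsequence along which the orthogonal projectors onto the covering subspaces $V_j^\nu$ converge, and call the limit subspaces $V_j$. Given $B\in K$, write $B^\nu=\sum_jB_j^\nu$ with $B_j^\nu\in\mathbb S_+(V_j^\nu)$. Since $0\preceq B_j^\nu\preceq B^\nu$, the summands converge along a further subsequence, and their limits lie in $\mathbb S_+(V_j)$.

In (ii), the statement on closures follows from (i). For unions and sums we join the lists of subspaces. For $T^TKT$ we use the subspaces $T^TV_j$. $\square$

All our upper bounds come from the next lemma. We partition a matrix as

$$
A=\begin{pmatrix}P&C\\ C^T&E\end{pmatrix},\qquad P\in\mathbb S^{n-s},\quad E\in\mathbb S^s,\quad 0\le s<n. \tag{2}
$$

**Lemma 3** *Let $K\subseteq\mathbb S^n_+$ and $u_1,\dots,u_J\in\mathbb R^{n-s}$. Suppose that for every $A\in K$ the block $P$ is positive definite and is a nonnegative combination of the matrices $u_ju_j^T$. Then the subspaces $\mathbb Ru_j\times\mathbb R^s$ cover $K$. In particular, $w(K)\le s+1$.*

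**Proof:** If $P=\sum_j\mu_ju_ju_j^T$, then

$$
A=\sum_j\mu_j\begin{pmatrix}u_j\\ C^TP^{-1}u_j\end{pmatrix}\begin{pmatrix}u_j\\ C^TP^{-1}u_j\end{pmatrix}^T+\begin{pmatrix}0&0\\0&E-C^TP^{-1}C\end{pmatrix}.
$$

The last matrix is positive semidefinite, and its range lies in each of the subspaces. $\square$

The hypothesis holds if all the blocks $P$ are strictly diagonally dominant with positive diagonal. In that case the $u_j$ are the unit vectors and their pairwise sums and differences.

### 2.2 Refining the S-procedure

For Hessians $A_0,\dots,A_m$ we write

$$
L=\operatorname{span}\{A_0,\dots,A_m\},\qquad K=\{A(\lambda):\lambda\in\Lambda\}\cap\mathbb S^n_+ .
$$

The cone $K$ is closed, because $A(\Lambda)$ is polyhedral. For the exact values of the order we need the following.

**Assumption 4** *The cone $K$ contains a positive definite matrix.*

The next lemma extracts a cover from an arbitrary representation. It starts from the factorization of Gouveia, Parrilo and Thomas [12]. The idea of examining such a factorization at a generic point goes back to Scheiderer [18]. For the facts on semialgebraic sets used in this paper we refer to [7].

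**Lemma 5** *Let $\mathcal P\neq\emptyset$ have a representation by $J$ LMIs of order at most $k+1$. Let $M\subseteq\mathbb R^n$ be a smooth semialgebraic manifold, and let $\varphi_z$, $z\in M$, be a semialgebraic family of affine functions that are nonnegative on $\mathcal P$. Let $K'\subseteq\mathbb S^n_+$, and suppose that for all $A\in K'$ and $z_0\in M$ there is a $\xi\in\mathcal P$ with*

$$
\varphi_z(\xi)=(z-z_0)^TA(z-z_0)\qquad\forall z\in M. \tag{3}
$$

*Let $\Pi$ be the orthogonal projector onto the tangent space of $M$ at any of its points. Then $\Pi K'\Pi$ is covered by $(k+1)J+1$ subspaces of dimension at most $k$.*

**Proof:** Restrict $(\xi,y)$ to the affine hull of the feasible set of the LMIs. The kernel of a block at a relative interior point of the feasible set lies in its kernel at every feasible point, and hence at every point of the affine hull. After removing these kernels, the LMIs are strictly feasible. Add the constant block $X_0=1$. By conic duality, for each $z\in M$ there are matrices $Y_j\succeq0$ with $\varphi_z(\xi)=\sum_j\operatorname{tr}(Y_jX_j(\xi,y))$ on the affine hull.

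Split each $Y_j$ into matrices of rank at most one, and list each block as many times as its order. We obtain an identity with at most $(k+1)J+1$ terms,

$$
\varphi_z(\xi)=\sum_jf_j(z)^TX_j(\xi,y)f_j(z). \tag{4}
$$

By semialgebraic choice we may take the vectors $f_j(z)$ to be semialgebraic in $z$. They are then continuously differentiable on a dense open set $M'\subseteq M$. Remove from $M'$ the boundaries of their zero sets. At each point of $M'$, every $f_j$ is now either nonzero or zero on a neighborhood.

Fix $z_0\in M'$, with tangent projector $\Pi$. Let $F_j$ be the derivative of $f_j$ at $z_0$, composed with $\Pi$. Given $A\in K'$, take $\xi$ as in (3) and a feasible $y$, and put $X_j=X_j(\xi,y)$. The sum (4) vanishes at $z_0$, so $X_jf_j(z_0)=0$ for all $j$. Comparing the second order terms of (3) and (4) along curves through $z_0$ gives

$$
\Pi A\Pi=\sum_jF_j^TX_jF_j .
$$

The $j$-th term has its range in $V_j=F_j^T\big(f_j(z_0)^\perp\big)$, which does not depend on $A$. If $f_j(z_0)\ne0$, then $\dim V_j\le k$. Otherwise $F_j=0$. This proves the lemma at the points of $M'$. The tangent projector is continuous on $M$, so Lemma 2(i) proves it at all other points. $\square$

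**Theorem 6** *Let the column spaces of $U_1,\dots,U_J\in\mathbb R^{n\times k}$ cover $K$. Then $(\lambda,b,c)\in\mathcal C$ if and only if there exist $X_j\in\mathbb S^k$, $\beta_j\in\mathbb R^k$ and $\tau_j\in\mathbb R$ such that*

$$
\begin{cases}
\lambda\in\Lambda,\quad A(\lambda)=\sum_jU_jX_jU_j^T,\quad b=\sum_jU_j\beta_j,\quad c\ge\sum_j\tau_j,\\[4pt]
\begin{pmatrix}X_j&\beta_j\\ \beta_j^T&\tau_j\end{pmatrix}\succeq0\quad\forall j.
\end{cases} \tag{5}
$$

*Under Assumption 4 this construction achieves the smallest possible order:*

$$
\operatorname{sxdeg}\mathcal C=1+w(K).
$$

**Proof:** System (5) writes the matrix in (1) as a sum of positive semidefinite matrices. Conversely, let $(\lambda,b,c)\in\mathcal C$. Then $A(\lambda)\in K$, and there is a $u$ with $b=A(\lambda)u$ and $c\ge u^TA(\lambda)u$. Take the $X_j\succeq0$ provided by the cover, and put $\beta_j=X_jU_j^Tu$ and $\tau_j=u^TU_jX_jU_j^Tu$. This solves (5).

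For the lower bound, apply Lemma 5 with $M=\mathbb R^n$, $K'=K$ and $\varphi_z(\lambda,b,c)=z^TA(\lambda)z+2b^Tz+c$. Condition (3) holds with $b=-A(\lambda)z_0$ and $c=z_0^TA(\lambda)z_0$. $\square$

**Example.** If $S$ is nonsingular and all $S^TA_iS$ are diagonal, the lines spanned by the columns of $S^{-T}$ cover $K$. In (5) the $X_j$ are then the diagonal entries of $S^TA(\lambda)S$, and $\beta=S^Tb$. For $m=1$ we recover the refined S-lemma [5, Lemma 12]. $\square$

### 2.3 Generic quadratic forms

We begin with a bound that holds for all data. Let $r$ be the largest corank of a nonzero matrix in $K$.

**Theorem 7** *Let $0\le s<n$ and $0<\gamma\le1$. Suppose that the $(s+1)$-st smallest eigenvalue of every $A\in K$ is at least $\gamma\|A\|$. Then $K$ is covered by at most $n(45/\gamma)^{m+1}$ subspaces of dimension at most $s+1$. In particular, if $K\neq\{0\}$, then $w(K)\le r+1$.*

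**Proof:** By the usual volume argument, $\{A\in K:\|A\|=1\}$ has a $\gamma/4$-net of at most $(9/\gamma)^{m+1}$ of its points. Likewise, the unit ball of $L$ has a $1/2$-net $\mathcal N$ of at most $5^{m+1}$ points. The convex hull of $\mathcal N$ contains the ball of radius $1/2$.

Fix a point $\bar A$ of the first net. Use (2) in an orthonormal eigenbasis of $\bar A$, with the $s$ smallest eigenvalues last. Every $A\in L$ within distance $\gamma/4$ of $\bar A$ is a convex combination of the matrices $\bar A+\frac\gamma2H$, $H\in\mathcal N$. Their leading blocks are positive definite, and each is a sum of at most $n$ matrices $uu^T$. So Lemma 3 applies with $J\le n5^{m+1}$, and the count follows.

For $s=r$ a suitable $\gamma$ exists by compactness. $\square$

We call $L$ *nondegenerate* if, for every nonzero $A\in L\cap\mathbb S^n_+$, each quadratic form on $\ker A$ is the restriction of a form in $L$. This is the dual nondegeneracy condition of [1]. A property holds for *generic* data if it holds outside a proper algebraic subset of $(\mathbb S^n)^{m+1}$.

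**Theorem 8** *If $L$ is nondegenerate, and in particular for generic data, then $w(K)\le p$. Hence $\mathcal C$ has a representation by LMIs of order at most $p+1$.*

**Proof:** Generic data are nondegenerate by Lemma 9(a) below if $m<n(n+1)/2$, and because $L=\mathbb S^n$ otherwise. By compactness and Lemma 2, it suffices to show that each nonzero $\bar A\in K$ has a neighborhood in $K$ of width at most $p$.

Let $s$ be the corank of $\bar A$. After a congruence, $\bar A=\operatorname{diag}(I,0)$ in the partition (2). The map $A\mapsto E$ sends $L$ onto $\mathbb S^s$ and vanishes at $\bar A$. Therefore

$$
s(s+1)/2\le\dim L-1\le m\le p(p+1)/2. \tag{6}
$$

We distinguish two cases.

- **Case I: $s<p$.** Near $\bar A$ the block $P$ is strictly diagonally dominant with positive diagonal. Lemma 3 gives width at most $s+1\le p$.

- **Case II: $s=p$.** Equality holds throughout (6), so the kernel of $A\mapsto E$ on $L$ is $\mathbb R\bar A$. The block $C$ vanishes on this kernel, and is therefore a linear function of $E$. For $A\in K$, let $\epsilon$ be the largest diagonal entry of $E$. Since $E\succeq0$, there is a constant $\kappa>0$ such that every column $c$ of $C$ satisfies $\|c\|_1\le\kappa\epsilon$.

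  The matrices with $\epsilon=0$ are multiples of $\bar A$ and form a set of width one. Divide the others into $p$ classes according to the position of $\epsilon$. Within one class, move that coordinate into the leading block. After a fixed diagonal scaling, the enlarged block is
  $$
  \begin{pmatrix}P&2\kappa c\\ 2\kappa c^T&4\kappa^2\epsilon\end{pmatrix}.
  $$
  Its last row is strictly dominant, since $2\kappa\|c\|_1\le2\kappa^2\epsilon$. The other rows are strictly dominant near $\bar A$, since $P\to I$ and $c\to0$. Only $p-1$ coordinates remain outside this block, so Lemma 3 gives width at most $p$. $\square$

The matching lower bound needs two standard properties of generic data.

**Lemma 9** *Let $m<n(n+1)/2$. Generic $A_0,\dots,A_m$ are linearly independent and have the following properties.*

*(a) The span of every subfamily is nondegenerate.*

*(b) If $s\ge1$ and $s(s+1)/2<m$, then the minors of order $n-s+1$ of $A(\lambda)$ generate a prime ideal in $\mathbb C[\lambda]$. Its zero set has dimension $m+1-s(s+1)/2$.*

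**Proof:** Consider the manifold of complex symmetric matrices of a given rank. Its tangent space at $A$ consists of the quadratic forms that vanish on $\ker A$. By Bertini's theorem, a generic linear subspace is transversal to these manifolds away from the origin. This gives (a).

By Kutz [15], the quotient ring defined by the minors of order $n-s+1$ of a symmetric matrix of indeterminates is a Cohen–Macaulay domain of codimension $s(s+1)/2$. In (b) we cut the corresponding projective variety by generic hyperplanes, down to dimension $m-s(s+1)/2\ge1$. The quotient ring remains Cohen–Macaulay, so it has no embedded primes. By Bertini's theorem [14, Théorème 6.3] the section is irreducible and generically reduced. Hence the quotient is a domain.

These conditions hold on a nonempty Zariski open set of complex data, and so for generic real data. $\square$

**Theorem 10** *Let $m<n(n+1)/2$. For generic data that satisfy Assumption 4,*

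$$
\operatorname{sxdeg}\mathcal C=1+\min\{r+1,\,p\}.
$$

*The value is $p+1$ on a nonempty open set of data.*

**Proof:** Put $s=\min\{r,p-1\}$. By Theorems 6, 7 and 8, we must show that $w(K)>s$. This is clear for $s=0$, so let $s\ge1$. Note that $s(s+1)/2<m$.

Take $\bar\lambda\in\Lambda$ such that $A(\bar\lambda)\in K$ has corank $r$, and use coordinates in which $A(\bar\lambda)=\operatorname{diag}(I,0)$. The derivative of the Schur complement $E-C^TP^{-1}C$ at $\bar\lambda$ is the map $\lambda\mapsto E$. By Lemma 9(a), it is onto even if only the nonzero coordinates of $\bar\lambda$ vary. We can therefore make the other coordinates slightly positive, while setting the Schur complement equal to a small positive semidefinite matrix of corank $s$. This gives an interior point of $\Lambda$ at which $A(\lambda)$ is positive semidefinite of corank $s$.

At the new point the Schur complement of order $s$ is again a submersion. Its zero set is locally a real manifold $Z$ of dimension $m+1-s(s+1)/2$. For $\lambda\in Z$, the matrix $A(\lambda)$ lies in $K$ and has corank $s$. By comparing dimensions, $Z$ is Zariski dense in the variety of Lemma 9(b).

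Suppose that subspaces $V_1,\dots,V_J$ of dimension $s$ cover $K$. Let $f_j(\lambda)$ be the determinant of the form $A(\lambda)$ restricted to $V_j^\perp$. It is a homogeneous polynomial of degree $n-s$, and it is nonzero by Assumption 4.

For $\lambda\in Z$, some summand in the decomposition of $A(\lambda)$ is nonzero. Its range lies in one of the $V_j$ and is orthogonal to $\ker A(\lambda)$. So the pairing between the $s$-dimensional spaces $V_j$ and $\ker A(\lambda)$ is degenerate. Hence $\ker A(\lambda)\cap V_j^\perp\ne\{0\}$, and $f_j(\lambda)=0$.

Thus $f_1\cdots f_J$ vanishes on $Z$, and some $f_j$ belongs to the prime ideal of Lemma 9(b). That ideal is generated in degree $n-s+1$, which is a contradiction.

For the last assertion, choose data such that $A(1,\dots,1)=\operatorname{diag}(I,0)$ has corank $p-1$ and the lower right blocks of the $A_i$ span $\mathbb S^{p-1}$. This is possible since $p(p-1)/2<m$. The Schur complement is a submersion at $(1,\dots,1)$. For all nearby data it therefore takes the value zero, and also positive definite values, in the interior of $\Lambda$. These data satisfy Assumption 4 and $r\ge p-1$, and the generic ones among them form the required open set. $\square$

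After a random perturbation, the number of LMIs is polynomial for fixed $m$. Such perturbations were used for the Burer–Monteiro method in [10].

**Theorem 11** *Let $k\in\{p,p+1\}$ be the least positive integer with $k(k+1)/2>m$. Let $n\ge2$, $0<\sigma\le1$ and $0<\delta<1$. Let $A_i=\bar A_i+\sigma G_i$, where $\|\bar A_i\|\le1$ and all entries of the symmetric matrices $G_i$ on and above the diagonal are independent standard normal variables. With probability at least $1-\delta$, the cone $\mathcal C$ has a representation (5) with LMIs of order at most $k+1$ and $J\le(n/\sigma\delta)^{c(m)}$. Here $c(m)$ depends only on $m$.*

**Proof:** We may assume that $k\le n$. By Markov's inequality, with probability at least $1-\delta/2$ we have $\|A(\lambda)\|\le R\|\lambda\|$ for all $\lambda$, where $R=\sqrt{m+1}\,(1+n\sqrt{2/\delta})$. For $0<\theta\le1$, fix a $\theta/R$-net of the unit sphere in $\mathbb R^{m+1}$ with at most $c_1(m)(R/\theta)^m$ points.

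Suppose that the norm bound holds, and that for some unit vector $\lambda$ the matrix $A(\lambda)$ is positive semidefinite with $k$ eigenvalues at most $\theta$. For a nearest net point $\mu$, the matrix $B=A(\mu)+2\theta I$ is positive definite with $k$ eigenvalues at most $4\theta$. So $B^{-1}\succeq UU^T/(4\theta)$, where $U$ has $k$ orthonormal columns.

Choose a set $\mathcal I$ of $k$ rows that maximizes $|\det U_{\mathcal I}|$. By Cramer's rule the entries of $UU_{\mathcal I}^{-1}$ lie in $[-1,1]$, so $\|U_{\mathcal I}^{-1}\|^2\le nk$. Hence the Schur complement $((B^{-1})_{\mathcal I\mathcal I})^{-1}$ has norm at most $4\theta nk$.

Now fix $\mu$ and $\mathcal I$, and condition on the entries of $B$ outside $\mathcal I\times\mathcal I$. The Schur complement is then a constant plus a symmetric matrix with independent normal entries of variance $\sigma^2$. By a union bound, the supposed event has probability at most

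$$
c_1(m)(R/\theta)^m\,n^k\,(4\theta nk/\sigma)^{k(k+1)/2}.
$$

Since $k(k+1)/2>m$, this is at most $\delta/2$ for $\theta=(\sigma\delta/n)^{c_2(m)}$ with $c_2(m)$ large enough. Outside the two exceptional events, Theorem 7 applies with $s=k-1$ and $\gamma=\theta/R$. $\square$

## 3 Three quadratic forms of large width

For two forms the cone $K$ has at most two generators, so its width is at most one. For three generic forms the width is at most two. In this section we show that three special forms can have arbitrarily large width.

A *pencil* is a symmetric matrix $G(\omega)$ that is affine in $\omega\in\mathbb R^2$. We write $G'$ for the coefficient of $\omega_2$, and $G[z]$ for $z^TGz$. A function of $t$ is *Nash* if it is analytic and semialgebraic near $t=0$.

The plan is to build pencils of order about $g^3$ in which about $g^4$ Taylor coefficients of a Schur complement can be prescribed along a curve, while an approximate kernel stays fixed. A subspace of small dimension has too few parameters to follow that many coefficients. We start with a pencil whose kernel satisfies no algebraic relation of low degree.

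**Lemma 12** *For $g\ge3$ there are a pencil $G$ of order $g+1$, a Nash curve $\pi(t)$ in $\mathbb R^2$ and a Nash vector $u(t)=(1,s_1(t),s_2(t),\dots)$ with the following properties.*

*(a) $G(\pi(t))\succeq0$, its kernel is spanned by $u(t)$, and $G'[u(t)]>0$.*

*(b) No nonzero polynomial of degree less than $g(g-1)/2$ vanishes identically on $(s_1(t),s_2(t))$.*

**Proof:** Put $\ell_i(\omega)=\omega_2+i\omega_1+i^2$ for $i=1,\dots,g$. Any two of the lines $\ell_i=0$ meet in one point, and no three meet. For positive numbers $c_0,\dots,c_g$ define

$$
\begin{aligned}
G(\omega)[z]&=c_0z_0^2-2z_0\sum_{i\ge1}c_iz_i+\sum_{i\ge1}c_i\ell_iz_i^2\\
&=\sum_{i\ge1}c_i\ell_i\Big(z_i-\frac{z_0}{\ell_i}\Big)^2+\Big(c_0-\sum_{i\ge1}\frac{c_i}{\ell_i}\Big)z_0^2 .
\end{aligned}
$$

Let $\mathcal X$ be the curve $\sum_{i\ge1}c_i/\ell_i=c_0$ in the complement of the lines in $\mathbb C^2$. The map $(1/\ell_1,\dots,1/\ell_g)$ is injective on this complement, so its image has dimension two. By Bertini's theorem [14, Théorème 6.3], the preimage of a generic affine hyperplane is irreducible. We fix positive $c_i$ for which $\mathcal X$ is irreducible.

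On the half-line $\omega_1=0$, $\omega_2>-1$, the function $\sum_ic_i/\ell_i$ decreases from $\infty$ to $0$ with negative derivative. Hence $\mathcal X$ contains a real Nash arc $\pi(t)=(t,\omega_2(t))$ on which all $\ell_i$ are positive. On this arc (a) holds for the vector $(1,1/\ell_1,\dots,1/\ell_g)$. After a linear change of the coordinates $z$, the first three entries of this vector are

$$
1,\qquad s_1=\sum_{i\ge1}2^i\frac{c_i}{\ell_i},\qquad s_2=\sum_{i\ge1}4^i\frac{c_i}{\ell_i}.
$$

Suppose that a nonzero polynomial $F(s_1,s_2)$ vanishes on the arc. By irreducibility it vanishes on $\mathcal X$. Near the point $\ell_i=\ell_j=0$, the equation of $\mathcal X$ reads $c_i\ell_j+c_j\ell_i=\ell_i\ell_j\chi$ with $\chi$ analytic. So $\mathcal X$ has a branch tending to this point, along which $\ell_j/\ell_i\to-c_j/c_i$ and

$$
\frac{\ell_i}{c_i}(s_1,s_2)\to(2^i-2^j,\ 4^i-4^j).
$$

The top homogeneous part of $F$ therefore vanishes at $(1,2^i+2^j)$ for all $i<j$. These $g(g-1)/2$ points are distinct, which proves (b). $\square$

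**Lemma 13** *Let $g$ be a positive multiple of $4$, and put $q=g(g-1)/4$ and $e=q^2-1$. There are pencils $B,C_0,\dots,C_{e-1}$ of a common order $d$, with $2\le d\le4q(g+1)$, a Nash curve $\omega(t)$ and a Nash vector $v(t)$ with the following properties. The matrix $B(\omega(0))$ is positive semidefinite, and its kernel is spanned by $v(0)\ne0$. With all pencils evaluated at $\omega(t)$,*

$$
Bv=O(t^e),\qquad B[v]=0,\qquad C_iv=O(t^e),\qquad C_i[v]=t^{e+i}+O(t^{2e}). \tag{7}
$$

**Proof:** We start from Lemma 12 and proceed in four steps.

*Step 1: products of kernel entries.* The $q^2$ functions $s_1^is_2^j$, $0\le i,j<q$, are linearly independent by Lemma 12(b). They are analytic, so their Wronskian is not identically zero. Shift the origin of $t$ to a point where it is nonzero. These functions then form a basis of the power series modulo $t^{e+1}$. Put

$$
\psi=(1,s_1,\dots,s_1^{q-1},1,s_2,\dots,s_2^{q-1})\in\mathbb R^{2q}.
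$$

It follows that

$$
Q\mapsto Q[\psi(t)]\ \text{ maps }\mathbb S^{2q}\text{ onto the power series modulo }t^{e+1}. \tag{8}
$$

*Step 2: two chains of copies of $G$.* Consider tuples $z=(z^{\nu,i})$ of vectors in $\mathbb R^{g+1}$, where $\nu\in\{1,2\}$ and $0\le i<q$. The coordinates of each vector are numbered from $0$. Let $W\subseteq\mathbb R^{2q}\otimes\mathbb R^{g+1}$ be the subspace defined by

$$
z_0^{1,0}=z_0^{2,0},\qquad z_0^{\nu,i+1}=z_\nu^{\nu,i}\quad(\nu=1,2,\ \ 0\le i<q-1).
$$

Let $H_Q$ be the restriction of the form $Q\otimes G$ to $W$, and put $H=H_I$. The vector $\eta(t)=\psi(t)\otimes u(t)$ lies in $W$, and

$$
H_Q(\pi(t))\,\eta(t)=0,\qquad H_Q'[\eta]=Q[\psi]\,G'[u]. \tag{9}
$$

The form $H(\pi(t))$ is positive semidefinite. In its kernel every $z^{\nu,i}$ is a multiple of $u(t)$. The equations of $W$ then show that this kernel is spanned by $\eta(t)$.

*Step 3: a perturbed copy.* Put $\zeta(z)=z_0^{1,0}$. Then $\zeta(\eta)=1$, and $H(\pi(0))$ is positive definite on $\ker\zeta$. For a small constant form $\Delta$ on $W$ and small $t$, the minimum

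$$
\mu_\Delta(t)=\min\{(H(\pi(t))+\Delta)[z]:\ z\in W,\ \zeta(z)=1\}
$$

is attained at a unique point $\eta_\Delta(t)$. Both are analytic and semialgebraic in $(\Delta,t)$. As linear functionals on $W$,

$$
(H(\pi(t))+\Delta)\,\eta_\Delta(t)=\mu_\Delta(t)\,\zeta. \tag{10}
$$

We have $\mu_0=0$, and the derivative of $\mu_\Delta(t)$ with respect to $\Delta$ at $0$ is $\Delta\mapsto\Delta[\eta(t)]$. The entries of $\psi$ are coordinates of $\eta$. So by (8), the map from $\Delta$ to the Taylor coefficients of $\mu_\Delta$ of orders $0,\dots,e$ is a submersion at $0$. Hence there are arbitrarily small $\Delta$ with

$$
\mu_\Delta(t)=-\beta t^e+O(t^{e+1}),\qquad\beta>0.
$$

Fix one so small that $H'[\eta_\Delta(0)]>0$, which is possible by (9). Since $\mu_\Delta(0)=0$, the form $H(\pi(0))+\Delta$ is positive semidefinite with kernel spanned by $\eta_\Delta(0)$.

*Step 4: joining the two copies.* On the space $\{(z,\tilde z)\in W\times W:\zeta(z)=\zeta(\tilde z)\}$, whose dimension $d$ satisfies the stated bounds, define

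$$
B[(z,\tilde z)]=H[z]+(H+\Delta)[\tilde z],\qquad C_Q[(z,\tilde z)]=H_Q[z],\qquad v=(\eta,\eta_\Delta).
$$

Then $B(\pi(0))\succeq0$ has kernel spanned by $v(0)$, and $B'[v(0)]>0$. Put

$$
\tau(t)=-\frac{\mu_\Delta(t)}{B'[v(t)]},\qquad\omega(t)=\pi(t)+(0,\tau(t)).
$$

The function $\tau$ vanishes to order exactly $e$. By (9) and (10), at $\omega(t)$ we have

$$
Bv=O(t^e),\quad B[v]=\mu_\Delta+\tau B'[v]=0,\quad C_Qv=O(t^e),\quad C_Q[v]=\tau\,G'[u]\,Q[\psi].
$$

By (8) there is a $Q_i$ with $Q_i[\psi]\equiv t^{e+i}/(\tau G'[u])$ modulo $t^e$. The pencils $C_i=C_{Q_i}$ satisfy (7). $\square$

**Theorem 14** *For every $k\ge1$ there are $n\le2\cdot68^3k^4$ and linearly independent positive definite matrices $D,A_1,A_2\in\mathbb S^n$ such that*

$$
K=\{-\lambda_0D+\lambda_1A_1+\lambda_2A_2:\ \lambda\ge0\}\cap\mathbb S^n_+
$$

*has width greater than $k$.*

**Proof:** Apply Lemma 13 with $g=68k$. Put $h=\lfloor(e-1)/2\rfloor$ and $n=2kd$, so that $n\le2kg^3$. Since $q=17k(68k-1)\ge16k(g+1)+1$, we have

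$$
h\ge(q^2-3)/2>8kq(g+1)\ge2kd. \tag{11}
$$

Let $V(t)=v(t)\otimes I_{2k}$, an $n\times2k$ matrix.

*Step 1: a curve that no small subspace can follow.* The polynomial vectors $\alpha(t)\in\mathbb R^{2k}$ of degree less than $h$ form a space of dimension $2kh$. Say that $U\in\mathbb R^{n\times k}$ *follows* $\alpha$ if

$$
\operatorname{dist}\big(\alpha(t),\ \operatorname{range}V(t)^TU\big)=O(t^h)
$$

along some sequence $t\downarrow0$. Since $v$ is Nash, the set of such pairs $(U,\alpha)$ is semialgebraic.

Fix $U$. By the Smith normal form over the convergent power series, there is an analytic matrix $T(t)$, invertible at $0$, such that the last $k$ rows of $T(t)V(t)^TU$ vanish. If $U$ follows $\alpha$, then the last $k$ entries of $T(t)\alpha(t)$ are divisible by $t^h$. Multiplication by $T$ is a bijection modulo $t^h$, so these are $kh$ independent linear conditions on $\alpha$.

The vectors $\alpha$ that are followed by some $U$ therefore form a set of dimension at most $nk+kh$. By (11) this is less than $2kh$. We fix an $\alpha$ with $\alpha(0)\ne0$ that is followed by no $U$.

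*Step 2: the pencil.* Write $\alpha(t)\alpha(t)^T+t^{2h}I=\sum_{i=0}^{2h}t^iS_i$, and recall that $2h<e$. For $\varepsilon>0$ consider the pencil

$$
B\otimes I_{2k}+\varepsilon\sum_{i=0}^{2h}C_i\otimes S_i,
$$

and let $P(t)$ be its value at $\omega(t)$. By (7),

$$
P(t)V(t)=O(t^e),\qquad V(t)^TP(t)V(t)=\varepsilon t^e\big(\alpha\alpha^T+t^{2h}I\big)+O(t^{2e}). \tag{12}
$$

Let the columns of $N$ be a basis of the orthogonal complement of the range of $V(0)$. Fix $\varepsilon$ so small that $N^TP(0)N\succ0$. In the basis $(N,V(t))$, the Schur complement of $N^TP(t)N$ is $\varepsilon t^e(\alpha\alpha^T+t^{2h}I)+O(t^{2e})$, by (12). Since $2h<e$, we get $P(t)\succ0$ for small $t>0$. The matrix $P(0)$ is positive semidefinite, singular and nonzero.

*Step 3: the width.* We claim that $\{P(t):0<t<t_0\}$ has width greater than $k$ for every small $t_0>0$. Suppose instead that $P(t)=\sum_{j=1}^JU_jX_j(t)U_j^T$, with fixed $U_j\in\mathbb R^{n\times k}$ and $X_j(t)\succeq0$. Put

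$$
Y_j(t)=\varepsilon^{-1}t^{-e}\,V(t)^TU_jX_j(t)U_j^TV(t)\succeq0.
$$

By (12), $\sum_jY_j=\alpha\alpha^T+O(t^{2h})$. Let $\hat\alpha=\alpha/\|\alpha\|$. For some $j$ and some sequence $t\downarrow0$, the number $Y_j[\hat\alpha]$ stays between two positive constants.

For unit vectors $y\perp\alpha(t)$ we have $Y_j[y]=O(t^{2h})$, uniformly in $y$. The Cauchy–Schwarz inequality gives $y^TY_j\hat\alpha=O(t^h)$. Along the sequence, therefore,

$$
\frac{\|\alpha\|}{Y_j[\hat\alpha]}\,Y_j\hat\alpha=\alpha+O(t^h).
$$

The left-hand side lies in the range of $V(t)^TU_j$. So $U_j$ follows $\alpha$, a contradiction.

*Step 4: choice of a basis.* Let $L$ be the span of the three coefficients of the pencil. Its dimension is three, since otherwise $L\cap\mathbb S^n_+$ would have width at most one. Choose a positive definite $D\in L$. It is not proportional to $P(0)$. Choose $F\in L$ outside the span of $D$ and $P(0)$, so small that

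$$
A_1=\tfrac12(P(0)+D)+F,\qquad A_2=\tfrac12(P(0)+D)-F
$$

are positive definite. Then $-D,A_1,A_2$ is a basis of $L$, in which $P(0)$ has coordinates $(1,1,1)$. Hence $P(t)\in K$ for small $t>0$, and $w(K)>k$. $\square$

This also shows that the number of LMIs in Theorem 8 cannot in general be bounded in terms of $m$ and $n$ alone. Take generic triples that converge to the triple of Theorem 14 with $k=2$. If their cones $\mathcal C$ had representations by a bounded number of $3\times3$ LMIs, then Lemmas 5 and 2(i) would cover the positive definite matrices $P(t)$ by finitely many planes.

## 4 Quadratic constraint with implementation errors

### 4.1 Several ellipsoids

Let $D,A_1,\dots,A_m$ be positive definite, and let $\rho_i>0$. We consider the robust counterpart

$$
\mathcal R=\{(x,f):\ (x+a)^TD(x+a)\le f\quad\forall a:\ a^TA_ia\le\rho_i^2,\ i=1,\dots,m\}. \tag{13}
$$

A linear term in the constraint can be removed by translating $x$ and $f$. Put $A_0=-D$ and $\Lambda=\mathbb R^{m+1}_+$, so that Assumption 4 holds. The S-procedure replaces (13) by the sufficient condition

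$$
\exists\lambda,c:\qquad\lambda_0=1,\quad(\lambda,-Dx,c)\in\mathcal C,\quad c+x^TDx+\sum_{i\ge1}\lambda_i\rho_i^2\le f. \tag{14}
$$

The last constraint is conic quadratic. So (14) has a representation by LMIs of order at most $1+w(K)$, which is at most $p+1$ for generic data.

In $\mathcal R$ the radii are fixed and the multipliers do not appear, so one might hope for smaller LMIs still. We rule this out in a setting where (14) is exact. Let the decision and the error be matrices $x,a\in\mathbb R^{n\times m}$, and put

$$
\mathcal R_m=\{(x,f):\ \operatorname{tr}\big((x+a)^TD(x+a)\big)\le f\quad\forall a:\ \operatorname{tr}(a^TA_ia)\le\rho_i^2,\ i=1,\dots,m\}.
$$

This is (13) in dimension $nm$, with the matrices $I_m\otimes D$ and $I_m\otimes A_i$.

**Theorem 15** *Let $m\ge2$. Suppose that there is a $z\in\mathbb R^n$ such that $z^TA_iz=\rho_i^2$ for $i=1,\dots,m$ and $A_1z,\dots,A_mz$ are linearly independent. Then the S-procedure describes $\mathcal R_m$ exactly, and*

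$$
\operatorname{sxdeg}\mathcal R_m=1+w(K).
$$

**Proof:** The exactness is due to Beck [4], and we recall the argument. For fixed $x$, maximize $\operatorname{tr}(DY)+2\operatorname{tr}(x^TDa)$ subject to

$$
\operatorname{tr}(A_iY)\le\rho_i^2\quad(i=1,\dots,m),\qquad\begin{pmatrix}Y&a\\a^T&I_m\end{pmatrix}\succeq0.
$$

The feasible set is compact. By [16], the rank $s$ of the block matrix at an extreme point satisfies $s(s+1)/2\le m+m(m+1)/2$. So $s\le m$, which forces $Y=aa^T$. This convex problem therefore computes the worst case. Its $m$ inequalities hold strictly at $(Y,a)=(0,0)$, so Lagrange multipliers exist. They form an S-procedure certificate whenever $(x,f)\in\mathcal R_m$. By Lemma 2(ii), $w(I_m\otimes K)\le w(K)$, and the upper bound follows.

For the lower bound we use Lemma 5. Let $M$ be the manifold of all $a$ at which the $m$ constraints are active and have independent gradients. For $a\in M$ put $\varphi_a(x,f)=f-\operatorname{tr}((x+a)^TD(x+a))$, which is nonnegative on $\mathcal R_m$. Let $a_0\in M$, and let $A=A(\lambda)\succeq0$ with $\lambda\ge0$ and $\lambda_0=1$. Define

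$$
x=D^{-1}Aa_0,\qquad f=\operatorname{tr}(x^TDx)+\operatorname{tr}(a_0^TAa_0)+\sum_{i\ge1}\lambda_i\rho_i^2.
$$

Expanding gives, for every $a$,

$$
f-\operatorname{tr}\big((x+a)^TD(x+a)\big)=\operatorname{tr}\big((a-a_0)^TA(a-a_0)\big)+\sum_{i\ge1}\lambda_i\big(\rho_i^2-\operatorname{tr}(a^TA_ia)\big).
$$

Hence $(x,f)\in\mathcal R_m$, and (3) holds for $I_m\otimes A$.

The matrix with columns $(z,0,\dots,0)$ lies in $M$. The tangent space there contains every matrix supported on the second column. On that subspace, $I_m\otimes A$ restricts to $A$. So by Lemmas 5 and 2(ii), a representation of order $k+1$ gives width at most $k$ to the set of all these $A$. The closed conic hull of this set is $K$, which completes the proof. $\square$

For generic data satisfying its hypotheses, Theorem 15 thus gives the value $1+\min\{r+1,p\}$ for the exact RC.

### 4.2 Two ellipsoids

**Theorem 16** *For every $k\ge1$ there are $N\le(34k)^4$ and two ellipsoids $\mathcal E_1,\mathcal E_2\subset\mathbb R^N$, centered at the origin, with the following property. The robust counterpart*

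$$
\{(x,f):\ \|x+a\|^2\le f\quad\forall a\in\mathcal E_1\cap\mathcal E_2\}
$$

*is described exactly by the S-procedure, but each of its representations contains an LMI of order at least $k+2$.*

**Proof:** Take $D,A_1,A_2$ from Theorem 14. Since $A_1^{-1}A_2$ is not a multiple of the identity, there is a $z$ for which $A_1z$ and $A_2z$ are independent. Put $\rho_i^2=z^TA_iz$ and apply Theorem 15 with $m=2$. The dimension is $N=2n\le4\cdot68^3k^4<(34k)^4$. A linear change of variables turns $I_2\otimes D$ into the identity. $\square$

The three Hessians here are not SD, so this does not conflict with the two-ellipsoid result of [5]. It shows that, without assumptions on the data, that result has no analogue for LMIs of any fixed order.

## 5 Applications

In this section we give three consequences of the generic bound.

**Semidefinite programs with few constraints.** Take $\Lambda=\mathbb R^{m+1}$, and suppose that $L$ is nondegenerate and contains a positive definite matrix. Let the column spaces of $U_1,\dots,U_J\in\mathbb R^{n\times p}$ cover $K$. Then, for every right-hand side $b\in\mathbb R^m$, the feasibility and the optimal value of

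$$
\min\{\operatorname{tr}(A_0X):\ \operatorname{tr}(A_iX)=b_i\ (i=1,\dots,m),\ X\succeq0\}
$$

do not change when $X\succeq0$ is replaced by the $p\times p$ conditions $U_j^TXU_j\succeq0$.

To see this, put $\mathcal A(X)=(\operatorname{tr}(A_iX))_{i=0}^m$. The cone $\mathcal A(\mathbb S^n_+)$ is closed, because $L$ contains a positive definite matrix. Its dual is $\{\lambda:A(\lambda)\succeq0\}$. If all $U_j^TXU_j\succeq0$, the cover gives $\lambda^T\mathcal A(X)\ge0$ on this dual cone. Hence $\mathcal A(X)\in\mathcal A(\mathbb S^n_+)$.

Song and Parrilo [21] proved exponential lower bounds for relaxations of this type that are chosen independently of the data, and remarked that using the data might help. Under the assumptions above, a finite family chosen from the $A_i$ is exact for all $b$ at once.

**Adjustable robust counterpart.** Consider the constraint $(a_0+a)^Tx+b^Ty\le c$ for all $a$ with $a^TA_0a\le\rho^2$, where $A_0\succ0$, $\rho>0$ and $y$ is adjustable. In [5] the linear decision rule is enriched by the squares $a_i^2$. We may instead use $m$ fixed dense quadratic forms:

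$$
y=u+Va+\sum_{i=1}^m(a^TA_ia)\,y_i,
$$

with decision variables $u$, $V$ and $y_1,\dots,y_m$. Put $\lambda_i=-b^Ty_i$ for $i\ge1$, and take $\Lambda=\mathbb R_+\times\mathbb R^m$. By the S-lemma, the constraint holds if and only if, for some $\lambda_0\ge0$,

$$
\Big(\lambda,\ -\tfrac12(x+V^Tb),\ c-a_0^Tx-b^Tu-\lambda_0\rho^2\Big)\in\mathcal C.
$$

For generic forms the exact RC therefore needs only LMIs of order $p+1$. With two or three quadratic terms, $3\times3$ LMIs suffice in every dimension.

**General intersections of ellipsoids.** The cone $\mathcal C$ does not involve the centers or radii of the ellipsoids, or the linear part of the constraint. One cover of $K$ thus serves all such data. For a fixed Hessian in the uncertain parameter, semidefinite safe approximations of the kind studied in [6] can be rewritten by (5) with no further conservativeness. For generic Hessians the order is at most $p+1$. The same applies to the Lagrangian dual of a nonconvex quadratic problem with $m$ constraints.

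## 6 Concluding remarks

The conic quadratic S-lemma of [5] is the case $m=1$ of a general rule. For generic Hessians, the smallest order of the LMIs in the S-procedure is at most $p+1\approx\sqrt{2m}$, whatever the number of variables. For one constraint no genericity is needed. For two constraints it is needed, and the exact RC in dimension $N$ can require LMIs of order at least a constant times $N^{1/4}$.

Our results concern exact representability. The number of LMIs in Theorem 7 is exponential in $m$, and we make no claim about running times. It would be useful to generate the covering subspaces only as a solver needs them. Two theoretical questions also remain. The first is the true growth of the largest width of three forms, which lies between order $n^{1/4}$ and $n$. The second is whether, for fixed $m$, the width is always $o(n)$.
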